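# Principal Semilattices and Nonlinear Decompositions of Generic Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of polynomial equations of degree $d$ with generic complex coefficients. Suppose that each equation contains at most $\kappa$ unknowns, that $d\ge\kappa+2$, and that every nonempty set of equations contains more unknowns than it has members. Let $b$ be the least size of the largest diagonal block obtainable by selecting design variables among the unknowns. This number is determined by the principal semilattice of a submodular system, and the equations can be solved in steps of degree at most $d^b$. It is proved that every decomposition, with arbitrary rational functions as design variables and intermediate unknowns, has a step of degree at least $(d-\kappa+1)^b$. If these functions are also rational in the coefficients, the optimum is exactly $d^b$.

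*Mathematics Subject Classification:* 05B35, 14D07, 14E05, 90C27

## 1. Introduction

A large system of equations is usually solved by putting it in block-triangular form and treating one diagonal block after another. The Dulmage–Mendelsohn decomposition [7] and the combinatorial canonical form of a layered mixed matrix [19] give the finest such forms. Both are instances of the *principal partition* of a submodular system.

When there are more unknowns than equations, some unknowns are designated as *design variables* and regarded as parameters. The blocks depend on this selection. Murota [18] and Iwata–Murota [14] described the limit of what selections can achieve by means of the *principal structure* of Fujishige [9]. Iwata [13] gave the general explanation: the *principal semilattice* is the union of the lattices that define the principal partitions with respect to the minimal nonnegative superbases.

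These results compare decompositions obtained by permutations and linear transformations. The equations to be solved, however, are nonlinear, and they admit other operations. On a plane curve of degree $d$, for instance, one may take as design variable the slope of a line through a fixed point of the curve. The equation to be solved then has degree $d-1$. It is conceivable that such savings accumulate, or that a nonlinear substitution breaks a large block into small ones. The combinatorial limit would then belong to the method and not to the system.

This paper shows that, for generic polynomial systems of sufficiently high degree, the limit belongs to the system. We allow arbitrary rational functions as design variables and as intermediate unknowns. We measure a decomposition by the largest degree of one of its steps, and write $\tau$ for the optimum. Suppose that every nonempty set of equations contains more unknowns than it has members, and that each equation has degree $d\geq\kappa+2$ and at most $\kappa$ unknowns. Then
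$$(d-\kappa+1)^b\le\tau\le d^b,$$
where $b$ is the smallest possible size of the largest block in a principal partition. The number of equations does not enter. If the substitutions must be rational in the coefficients as well, the optimum is exactly $d^b$. The inequalities extend to unequal degrees, and both results allow additional linear equations with fixed coefficients.

The closest earlier work is of two kinds. Esterov [8] determined which generic square sparse systems are decomposable; see also [2, 6]. There the map to the parameter space is given, whereas we optimize over all such maps. The second kind does optimize over maps. It includes Zariski's theorem [22] on parametrizing a general curve by radicals, and the lower bounds on the degree of irrationality for hypersurfaces [1] and for complete intersections (Chen–Church–Zhao [3]). The latter concern dense equations and the total degree of a map. For a sparse system the total degree can be exponentially larger than the degree of every step.

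Several ideas in the proof are borrowed. Traces of holomorphic forms are used as in [1, 17], and simple Hodge structures as in Guerra–Pirola [12]. The use of fourth moments to control monodromy is due to Larsen and Katz [15]. The splitting of an equation into two factors, and the shape of the resulting recursion, come from [3], where they are applied to degrees of curves. Here the moments are evaluated by submodularity, and the recursion is applied to signed families of points. It then builds a minimal nonnegative superbase, which is how the principal semilattice enters.

Section 2 collects preliminaries. Section 3 determines the best selection of design variables among the unknowns. Section 4 states and proves the main theorems.

## 2. Preliminaries

### 2.1. Principal Semilattice and Principal Partitions

Let $S$ be a nonempty finite set, which indexes the equations. Let $U$ be the space of linear forms on $\mathbb C^n$, and let $U_i$ $(i\in S)$ be subspaces that span $U$. In the basic case, $U_i$ is spanned by the unknowns in the $i$th equation. General subspaces arise when linear equations with fixed coefficients, such as conservation laws, are eliminated. Put
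$$U_X=\sum_{i\in X}U_i,\qquad \rho(X)=\dim U_X,\qquad f(X)=\rho(X)-|X|\qquad(X\subseteq S).$$
Then $(2^S,f)$ is a submodular system. We assume throughout that
$$f(X)\ge1\quad\text{for every nonempty }X\subseteq S,\tag{A}$$
and we write $r=f(S)=n-|S|$. A nonempty set $X$ is *connected* if it has no partition into nonempty sets $X_1,X_2$ with $f(X)=f(X_1)+f(X_2)$. For a vector $w$ indexed by $S$, we write $w(X)=\sum_{i\in X}w_i$ and $w[X]=\prod_{i\in X}w_i$. The $i$th unit vector is $\chi_i$.

The function
$$\widehat f(X)=\min\{f(Z)\mid Z\supseteq X\}$$
is the rank function of an integer polymatroid [10, 13]. We abbreviate $\widehat f(\{i\})$ to $\widehat f_i$. Note that $1\le\widehat f_i\le\dim U_i-1$. The *principal semilattice* is
$$\mathcal K(f)=\{X\mid \widehat f(X)=f(X)\}.$$

Call a nonnegative integer vector $x$ *admissible* if $x(X)\le f(X)$ for all $X$. The admissible vectors with $x(S)=r$ are the integral minimal nonnegative superbases of [13]. We denote their set by $\mathcal B$. For admissible $x$, the family
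$$\mathcal D(x)=\{X\mid x(X)=f(X)\}$$
is closed under union and intersection. For $x\in\mathcal B$, the successive differences of a maximal chain in $\mathcal D(x)$ are the blocks of the *principal partition* $\mathcal P(x)$.

The following facts are essentially contained in [13].

**Lemma 2.1.**

(i) *$\mathcal K(f)$ contains $\emptyset$ and $S$ and is closed under intersection.*

(ii) *For $X\in\mathcal K(f)$, the restriction of $f$ to $X$ has the same values of $\widehat f$, and its principal semilattice consists of the members of $\mathcal K(f)$ contained in $X$.*

(iii) *$\mathcal D(x)\subseteq\mathcal K(f)$ for every admissible $x$. Every chain in $\mathcal K(f)$ lies in $\mathcal D(x)$ for some $x\in\mathcal B$.*

**Proof.** For $X\in\mathcal K(f)$ and any $Z$,
$$f(Z\cap X)\le f(Z)+f(X)-f(Z\cup X)\le f(Z).$$
This gives (i) and (ii). If $X\in\mathcal D(x)$ and $Z\supseteq X$, then $f(Z)\ge x(Z)\ge x(X)=f(X)$. For the last assertion, apply the greedy algorithm for $\widehat f$ to an ordering compatible with the chain. ∎

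### 2.2. Generic Systems

Fix a countable algebraically closed field $\mathbf k\subset\mathbb C$ over which the $U_i$ are defined. Given positive integers $d=(d_i)$, consider the equations
$$g_i(z)=0\qquad(i\in S),$$
where $g_i$ is a polynomial of degree at most $d_i$ in a basis of $U_i$ defined over $\mathbf k$. The system is *generic* if all its coefficients are algebraically independent over $\mathbf k$. Almost all systems are generic, and any two generic systems are conjugate under $\operatorname{Aut}(\mathbb C/\mathbf k)$.

Let $V\subset\mathbb C^n$ be the solution set of a generic system, and let $\mathbf K$ be the field generated over $\mathbf k$ by its coefficients. The equations in $X\subseteq S$ form a generic system on $U_X^*$, whose solution set is denoted by $V_X$.

Choose a smooth projective compactification $M$ of $\mathbb C^n$, defined over $\mathbf k$ and with simple normal crossing boundary. We require that each projection $\pi_i:\mathbb C^n\to U_i^*$ extend to a morphism from $M$ to the projective closure of $U_i^*$. Let $L_i$ be the pull-back of the hyperplane at infinity. Then $g_i$ ranges over a base-point-free subsystem of $|d_iL_i|$. By Bertini's theorem, a generic system defines a smooth subvariety $\overline V\subset M$ of pure dimension $r$, transversal to the boundary. We define $\overline V_X\subset M_X$ in the same way.

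The following two observations need only $f\ge0$.

- $V$ is nonempty. Indeed, Rado's theorem [20] gives independent forms $y_i\in U_i$, and a solution of the system $y_i=0$ persists under perturbation.
- The pairs consisting of a system and one of its solutions form a vector bundle over $M$. Hence monodromy permutes the components of $\overline V$ transitively.

Under (A), every $V_X$ is irreducible if all $d_i\geq3$. A proof of this Bertini-type fact is included after Lemma 4.3.

An *adjoint form* on $\overline V$ is the Poincaré residue of $\eta/\prod g_i$, where $\eta\in H^0(M,K_M+\sum d_iL_i)$. It is a holomorphic form of top degree. Write $\mathrm dz=\mathrm dz_1\wedge\dots\wedge\mathrm dz_n$.

**Lemma 2.2.** *Let $c$ be a nonnegative integer vector such that $c(S-X)>n-\rho(X)$ for every $X\ne S$. Then $\mathrm dz$ is a section of $K_M+\sum c_iL_i$.*

**Proof.** Let $E$ be a boundary component, and let $a_i$ be the multiplicity of $L_i$ along $E$. Put $X_t=\{i\mid a_i<t\}$ for $t\ge1$. Some coordinate has a pole along $E$, so $X_1\neq S$.

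A form in $U_{X_t}$ has a pole of order at most $t-1$ along $E$. Choose a basis $u_1,\dots,u_n$ of $U$ adapted to the flag $(U_{X_t})$. Since $\bigwedge_j \mathrm du_j/u_j$ has at most a simple pole, the pole order of $\mathrm dz$ is at most
$$1+\sum_{t\ge1}\bigl(n-\rho(X_t)\bigr)\le\sum_{t\ge1}c(S-X_t)=\sum_i c_ia_i.\qquad∎$$

**Corollary 2.3.** *If $d_i\ge\widehat f_i+3$ for all $i$, there is a nonzero adjoint form $\omega_0$ such that $u\omega_0$ is adjoint for every $u\in U$.*

**Proof.** We have $f(S)\le\widehat f(X)+\sum_{i\notin X}\widehat f_i$, and hence $n-\rho(X)\le\sum_{i\notin X}(1+\widehat f_i)$. Apply Lemma 2.2 with $c_i=d_i-1$, and let $\omega_0$ be the residue given by $\eta=\mathrm dz$. ∎

### 2.3. Hodge Structures

For a smooth complex variety $A$, let $H^p_\circ(A)$ be the image in $H^p(A,\mathbb Q)$ of the cohomology of a smooth compactification. It is the part of lowest weight, and its elements are called *pure*. We use three standard facts. The first two are due to Deligne [4]; for the third see [5].

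**(H1)** $H^p_\circ(A)$ is a polarizable Hodge structure, hence a direct sum of simple ones. The Künneth formula and the exact Gysin sequence hold for pure parts. Restriction to a dense open subset is surjective on pure parts, and its kernel has no component of type $(p,0)$ or $(0,p)$.

**(H2)** Let $\mathcal A\to\mathcal T$ be the complement of a relative normal crossing divisor in a smooth projective family over a smooth connected variety. The monodromy action on $H^p_\circ$ of a fiber is semisimple, and every invariant class is the restriction of a class in $H^p_\circ(\mathcal A)$.

**(H3)** In a polarized variation of Hodge structure, the Hodge classes form a monodromy-stable subspace at every point outside a countable union of proper analytic subsets.

## 3. Design Variables Selected among the Unknowns

This section determines the best that block-triangularization can do. For a vector $w$ with all $w_i\ge1$, put
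$$\beta(w)=\min_{x\in\mathcal B}\ \max_{Y\in\mathcal P(x)}w[Y],\qquad b=\min_{x\in\mathcal B}\ \max_{Y\in\mathcal P(x)}|Y|.$$
For nonempty $X\in\mathcal K(f)$, put
$$\gamma_w(X)=\min\{w[X-X']\mid X'\in\mathcal K(f),\ X'\subsetneq X\}.$$

**Theorem 3.1.** *We have $\beta(w)=\max\{\gamma_w(X)\mid\emptyset\ne X\in\mathcal K(f)\}$, and the maximum is attained by a connected set.*

**Proof.** Starting from $S$, repeatedly pass from $X$ to a set $X'$ that attains $\gamma_w(X)$. This gives a chain in $\mathcal K(f)$ that ends at $\emptyset$. It lies in some $\mathcal D(x)$ with $x\in\mathcal B$, and $\mathcal P(x)$ refines its differences. Hence $\beta(w)$ is at most the maximum.

Conversely, let $\emptyset=X_0\subset\dots\subset X_s=S$ be a maximal chain in $\mathcal D(x)$, and let $X\in\mathcal K(f)$ be nonempty. Take the least $j$ with $X\subseteq X_j$. Then $X'=X\cap X_{j-1}$ belongs to $\mathcal K(f)$, and $\emptyset\ne X-X'\subseteq X_j-X_{j-1}$. Thus $\gamma_w(X)\le w[X_j-X_{j-1}]$.

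Finally, suppose that $X$ splits into $X_1,X_2$ with $f(X)=f(X_1)+f(X_2)$. Then $U_X=U_{X_1}\oplus U_{X_2}$, so $f$ is additive across this partition. It follows that $X_1\in\mathcal K(f)$, and that $X'\cup X_2\in\mathcal K(f)$ for every member $X'\subseteq X_1$ of $\mathcal K(f)$. Hence $\gamma_w(X_1)\ge\gamma_w(X)$. ∎

**Lemma 3.2.** *Suppose that all $d_i\ge3$. Let $x\in\mathcal B$, and let $\emptyset=X_0\subset\dots\subset X_s=S$ be a maximal chain in $\mathcal D(x)$. There are linear forms $t_1,\dots,t_r$ and fields*
$$\mathbb C(t_1,\dots,t_r)=F_0\subseteq\dots\subseteq F_s=\mathbb C(V),$$
*all defined over $\mathbf K$, such that $[F_j:F_{j-1}]\le d[X_j-X_{j-1}]$. Moreover, $V\to V_X$ is dominant for every $X\in\mathcal K(f)$.*

**Proof.** By Rado's theorem we can choose $1+x_i$ forms from each $U_i$ so as to obtain a basis of $U$. They may be taken from prescribed spanning sets defined over $\mathbf k$, so in the basic case they are unknowns. Call one of the forms chosen from $U_i$ by the name $y_i$, and let $t_1,\dots,t_r$ be all the others. For $X\in\mathcal D(x)$, the forms chosen for $i\in X$ constitute a basis of $U_X$. The system is therefore block-triangular in the $y_i$.

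The determinant of $(\partial g_i/\partial y_j)$ is nonzero for the system $g_i=y_i$. The variety of pairs in §2.2 is irreducible, so this determinant does not vanish identically on $V$. Hence $t_1,\dots,t_r$ is a transcendence basis. Put $F_j=F_0(y_i\mid i\in X_j)$, and apply Bézout's theorem to each diagonal block.

Any $X\in\mathcal K(f)$ belongs to some $\mathcal D(x)$. Then $U_X$ contains $x(X)=\dim V_X$ of the forms $t_j$, which proves dominance. ∎

Conversely, suppose that linear design variables spanning a subspace $T$ make the system square, nonsingular and block-triangular. Then $\dim (U_Z+T)/T\ge|Z|$ for all $Z$, with equality for each initial union $X$ of blocks. For $Z\supseteq X$ this gives $\rho(Z)-\rho(X)\ge|Z|-|X|$, so $X\in\mathcal K(f)$. Thus $b$ is the least size of the largest block over all such selections.

**Example 3.3.** Let $S$ be the vertex set of a connected simple cubic graph. Associate an unknown with each edge, and let each equation contain the three incident unknowns. Then $f(X)\ge2$ for nonempty $X$, with equality for singletons. Hence every singleton lies in $\mathcal K(f)$, and the principal structure consists of incomparable singletons.

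If $S-Y\in\mathcal K(f)$, then $Y$ spans at least $|Y|$ edges, so a nonempty such $Y$ contains a cycle. Conversely, start with the vertex set $Y$ of a shortest cycle and add adjacent vertices one at a time. At every stage the vertices of $Y$ can be assigned distinct incident edges within $Y$, which implies $S-Y\in\mathcal K(f)$. Therefore $b$ is the girth of the graph. ∎

## 4. Nonlinear Decompositions

### 4.1. Definitions

A *decomposition* of $V$ is a tower of finite field extensions
$$\mathbb C(t_1,\dots,t_r)=F_0\subseteq F_1\subseteq\dots\subseteq F_s=\mathbb C(V).$$
The design variables $t_j$ are arbitrary rational functions on $V$. At the $j$th step one determines some further rational functions by solving a system with $[F_j:F_{j-1}]$ solutions. At the end the original unknowns are recovered by rational operations. This covers block-triangularization after any birational change of variables and any rewriting of the equations.

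The *width* of the decomposition is $\max_j[F_j:F_{j-1}]$, and $\tau(V)$ is the minimum width. Let $\tau_{\mathbf K}(V)$ be the minimum over the decompositions defined over $\mathbf K$, that is, obtained by extension of scalars from a tower $\mathbf K(t_1,\dots,t_r)\subseteq\dots\subseteq\mathbf K(V)$. These are the decompositions whose formulas are rational in the coefficients.

### 4.2. Result

**Theorem 4.1.** *Let $V$ be the solution set of a generic system that satisfies (A) and $d_i\ge\widehat f_i+3$ for all $i\in S$. Then*
$$\beta(d-\widehat f)\le\tau(V)\le\beta(d),$$
*where $d-\widehat f=(d_i-\widehat f_i)_{i\in S}$. In particular, if $\dim U_i\le\kappa$ for all $i$ and all degrees equal $d\ge\kappa+2$, then*
$$(d-\kappa+1)^b\le\tau(V)\le d^b.$$

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, suppose that all degrees equal $d$. Then $\tau_{\mathbf K}(V)=d^b$.*

The upper bounds follow from Lemma 3.2. For the lower bounds we take the set $X$ given by Theorem 3.1 and follow the subfield $\mathbb C(V_X)$ down the tower. In §4.3 we show that, at the step where this subfield is lost, the adjoint forms of $\overline V_X$ have trace zero. In §4.4 we show that this forces the step to have large degree.

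### 4.3. Proof: Descent of Subsystems

Fix $p\ge0$. For $X\subseteq S$, let $A_X\subseteq\mathbb C^n$ be the solution set of the equations in $X$. It is the product of $V_X$ with an affine space. Define
$$N_X=H^p_\circ(A_X)\Big/\sum_{i\in X}\operatorname{Im}H^p_\circ(A_{X-i}).$$
Let $\mathcal T$ be a dense Zariski open set of systems over which the zero schemes in $M$ of all subsystems are smooth of the expected dimension and transversal to the boundary. The $N_X$ form polarized variations of Hodge structure over $\mathcal T$, on which $G=\pi_1(\mathcal T)$ acts.

Let $X_1,\dots,X_q\subseteq S$ with $q\le4$, and put $J_i=\{a\mid i\in X_a\}$. A *pattern* is a family $\Pi=(\Pi_i)_{i\in S}$, where $\Pi_i$ is a partition of $J_i$. Let $\Lambda_\Pi\subseteq(\mathbb C^n)^q$ be the linear subspace on which $\pi_i(z^a)=\pi_i(z^{a'})$ whenever $a,a'$ lie in the same part of $\Pi_i$. Put
$$c(\Pi)=\operatorname{codim}\Lambda_\Pi-\sum_{i\in S}\bigl(|J_i|-|\Pi_i|\bigr).$$

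**Lemma 4.3.** *Suppose that all $d_i\ge3$. The dimension of the space of $G$-invariants in $N_{X_1}\otimes\dots\otimes N_{X_q}$ is at most the number of patterns $\Pi$ that have no singleton part and satisfy $2c(\Pi)=pq$.*

**Proof.** Let $\mathcal A\to\mathcal T$ be the family with fiber $A_{X_1}\times\dots\times A_{X_q}$. Restriction to a fiber, followed by the Künneth projection, gives a map
$$\theta:H^{pq}_\circ(\mathcal A)\to N_{X_1}\otimes\dots\otimes N_{X_q}.$$
By (H2), its image is the space of invariants.

We bound this image by a stratification, as for linear varieties [21]. Let $\Sigma_\Pi\subseteq\mathcal A$ be the locus where the coincidences among the points $\pi_i(z^a)$, $a\in J_i$, are exactly those of $\Pi$. Polynomials of degree at most $3$ take arbitrary values at four distinct points. Hence $\Sigma_\Pi$ is an open subset of a vector bundle over an open subset of $\Lambda_\Pi$. If it is nonempty, it has codimension $c(\Pi)$ in $\mathcal A$ and has no pure cohomology in positive degree.

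Order the patterns so that coarser ones come first. The union $\mathcal Z_\Pi$ of the strata preceding $\Sigma_\Pi$ is then closed. For each nonempty stratum with $2c(\Pi)=pq$, choose any pure class $\xi_\Pi$ that restricts to the class of $\Sigma_\Pi$ on $\mathcal A-\mathcal Z_\Pi$; the class of the closure is one choice. Applying the Gysin sequence to one stratum after another shows that the $\xi_\Pi$ span $H^{pq}_\circ(\mathcal A)$.

Suppose that $\{a\}$ is a part of $\Pi_i$. Let $\mathcal A'\supset\mathcal A$ be obtained by omitting the condition $g_i(z^a)=0$, and let $\Sigma'\subseteq\mathcal A'$ be the locus with the same coincidences $\Pi$. On each fiber of the vector bundle containing $\Sigma'$, the omitted condition is a nonzero linear equation. So $\Sigma'$ meets $\mathcal A$ transversally in $\Sigma_\Pi$, and we may take $\xi_\Pi$ to be the restriction of the class of the closure of $\Sigma'$. The $a$th Künneth factor of this class comes from $A_{X_a-i}$. Hence $\theta(\xi_\Pi)=0$. ∎

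Take $q=2$ and $X_1=X_2=X$. There is only one pattern without singleton parts, and it has $c(\Pi)=f(X)$. The polarization is an invariant, so
$$N_X\ne0\ \Longrightarrow\ f(X)=p.\tag{1}$$
For $p=0$, (A) now gives $N_X=0$ for all nonempty $X$. By induction every $A_X$ is connected, which proves the irreducibility asserted in §2.2.

**Lemma 4.4.** *Suppose that all $d_i\ge3$. Let $X$ be connected, and let $f(X)=f(X')=p$. The space of $G$-endomorphisms of $N_X\otimes N_{X'}$ has dimension at most $3$ if $X'=X$, and at most $1$ otherwise.*

**Proof.** By self-duality, it suffices to apply Lemma 4.3 to $(X,X,X',X')$. In a pattern without singleton parts, only the elements of $X\cap X'$ offer a choice. Let $I_1,I_2,I_3$ be the sets of those whose partition is $13|24$, $14|23$ and $1234$, respectively. The remaining ones have $12|34$. Put $Y=I_1\cup I_2$. Then
$$c(\Pi)=\operatorname{codim}\Lambda_\Pi-|X|-|X'|-|I_3|.$$

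In $\mathbb C^4$, put $\mathbf a=(1,-1,0,0)$, $\mathbf b=(0,0,1,-1)$ and $\mathbf c=(1,1,-1,-1)$. The linear forms that vanish on $\Lambda_\Pi$ constitute the subspace $(U_{Y\cup I_3}\otimes\mathbf c)\oplus R$ of $U\otimes\mathbb C^4$, where
$$R=U_{X-Y}\otimes\mathbf a+U_{X'-Y}\otimes\mathbf b+U_{I_1}\otimes(\mathbf a-\mathbf b)+U_{I_2}\otimes(\mathbf a+\mathbf b).$$
The projection of $R$ to the $\mathbf a$-coordinate has image $U_X$, and its kernel contains $U_{X'-Y}\otimes\mathbf b$. By submodularity,
$$\operatorname{codim}\Lambda_\Pi\ge\rho(X)+\rho(X'-Y)+\rho(Y\cup I_3)\ge\rho(X)+\rho(X')+\rho(I_3).$$
Thus $c(\Pi)\ge2p+f(I_3)$.

Suppose that $c(\Pi)=2p$. Then $I_3=\emptyset$ by (A), and $\rho(Y)+\rho(X'-Y)=\rho(X')$. By symmetry, also $\rho(Y)+\rho(X-Y)=\rho(X)$. Since $X$ is connected, $Y=\emptyset$ or $Y=X$. The first case gives one pattern.

In the second case $f(X')=f(X)+f(X'-X)$, so $X'=X$ by (A). Now $\dim R=\rho(I_1)+\rho(I_2)$, and this must equal $\rho(X)$. Hence $I_1=X$ or $I_2=X$, which gives two more patterns. ∎

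From now on in this subsection, assume that $d_i\ge\widehat f_i+3$ for all $i$. Let $X\in\mathcal K(f)$ be connected, and put $p=f(X)\ge1$. By Lemma 2.1(ii), Corollary 2.3 applies to the subsystem $X$.

For $i\in X$, let $W_i\subseteq M_X$ be defined by the equations in $X-i$. An adjoint form $\omega$ on $\overline V_X$ is the residue of a form on $W_i$ with a simple pole along $\overline V_X$. Therefore
$$\omega\ \text{is killed by the Gysin map}\ H^p(\overline V_X)\to H^{p+2}(W_i).\tag{2}$$

**Lemma 4.5.** *The generic system can be chosen so that the following holds. There is a simple Hodge substructure $H_X\subseteq H^p(\overline V_X,\mathbb Q)$ whose complexification contains all adjoint forms, and which occurs at most once in $H^p$ of any smooth projective model of $V$.*

**Proof.** We have $N_X=H^p(\overline V_X)/R$, where $R$ is the sum of the images of the $H^p(W_i)$ and the kernel of restriction to $V_X$. By (2) and (H1), the adjoint forms are orthogonal to $R$ under the cup product. They are primitive classes, so they are also orthogonal to $R$ under the polarization. Put $H_X=R^\perp$. Then $H_X\cong N_X$, and $N_X$ has nonzero components of types $(p,0)$ and $(0,p)$.

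Almost all systems are generic, so we can choose one at which (H3) holds for all the variations $N_X\otimes N_{X'}$.

*Simplicity.* Write $N_X\otimes N_X=\mathbb Q\oplus N'\oplus N''$, where $\mathbb Q$ is spanned by the polarization. Here $\mathbb Q\oplus N'$ is the symmetric square if $p$ is even and the alternating square if $p$ is odd. It corresponds to the self-adjoint endomorphisms.

Suppose that $N_X$ is not simple. An orthogonal projection onto a proper nonzero substructure gives a nonzero Hodge class in $N'$. All three summands are then nonzero, so they are irreducible by Lemma 4.4. By (H3), $N'$ consists of Hodge classes.

If $p$ is even, this is contradicted by the square of a class of type $(p,0)$. If $p$ is odd, then $\dim N_X\ge4$, so there are two independent classes whose types $(l,p-l)$ have $l>p/2$. Their exterior product gives a contradiction.

*Multiplicity.* Let $X'\ne X$ and $N_{X'}\ne0$. By (1) and Lemma 4.4, $\operatorname{Hom}(N_X,N_{X'})$ is irreducible under $G$. Not all of its elements are Hodge morphisms, because $N_X$ has two different types. By (H3), none of its nonzero elements is. Thus $N_X$ does not occur in $N_{X'}$.

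Now filter $H^p_\circ(V)$ by the images of the $H^p_\circ(A_{X'})$, taking the sets $X'$ in an order compatible with inclusion. The successive quotients are quotients of the $N_{X'}$, so $N_X$ occurs at most once in $H^p_\circ(V)$. Since $N_X$ is simple and has a component of type $(p,0)$, (H1) shows that its multiplicity is a birational invariant. ∎

By Lemma 3.2, $\mathbb C(V_X)$ is a subfield of $\mathbb C(V)$.

**Lemma 4.6.** *Let $\mathbb C(V_X)\subseteq F\subseteq\mathbb C(V)$, and let $F'\supseteq\mathbb C$ be a subfield of finite index in $F$. Then either $\mathbb C(V_X)\subseteq F'$, or $\operatorname{Tr}_{F/F'}\omega=0$ for every adjoint form $\omega$ on $\overline V_X$.*

**Proof.** The assertion is invariant under $\operatorname{Aut}(\mathbb C/\mathbf k)$, so we may use the system of Lemma 4.5. Choose smooth projective models $B$, $B'$ and $\widetilde V$ of $F$, $F'$ and $\mathbb C(V)$ for which the inclusions of fields are induced by morphisms. Let $\sigma:B\to B'$ be one of these. Pull-back by a surjective morphism is injective on cohomology. Hence $H_X$ occurs exactly once in $H^p(B)$, and at most once in $H^p(B')$.

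If it does not occur in $H^p(B')$, then $\sigma_*$ kills it. On holomorphic forms $\sigma_*$ is the trace.

If it does occur, then $H_X\subseteq\sigma^*H^p(B')$. So the forms $\omega_0$ and $u\omega_0$ $(u\in U_X)$ of Corollary 2.3 are all pulled back from $B'$. Their ratios $u$ then belong to $F'$, and these generate $\mathbb C(V_X)$. ∎

### 4.4. Proof: Families with Zero Trace

In this subsection the degrees $d_i$ are arbitrary positive integers. For an admissible vector $x$, add to the system $x_i$ generic equations of degree $1$ in $U_i$, for each $i$. By §2.2, the enlarged system defines a nonempty smooth variety $\overline V(d,x)\subset M$ of pure dimension $r-x(S)$. It may be reducible. Its adjoint forms come from sections of
$$K_M+\sum_i(d_i+x_i)L_i.\tag{3}$$

A *null family* of size $e$ on $\overline V(d,x)$ consists of a smooth irreducible projective variety $B$ of dimension $r-x(S)$, morphisms $p_1,\dots,p_e:B\to\overline V(d,x)$, and integers $\lambda_1,\dots,\lambda_e$, such that
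$$\sum_a\lambda_a\,p_a^*\omega=0\quad\text{for all adjoint forms }\omega,\qquad\sum_a\lambda_a\,p_{a*}[B]\ne0.$$
The second sum is a cycle of top dimension. Let $\nu(d,x)\ge1$ be the least size of a null family, or $\infty$ if there is none. It does not depend on the generic system.

**Lemma 4.7.** *Suppose that $d_i\ge2$ and that $x$ and $x+\chi_i$ are admissible. Let $d'$ be obtained from $d$ by replacing $d_i$ with $1$. Then*
$$\nu(d,x)\ge\min\{\nu(d-\chi_i,x)+\nu(d',x),\ \nu(d-\chi_i,x+\chi_i)\}.$$

**Proof.** Put $l=r-x(S)\ge1$. Let $W\subseteq M$ be defined by all the equations except $g_i$. Take further generic polynomials $h_1,h_2,\varphi$ in $U_i$, of degrees $d_i-1$, $1$ and $d_i$, and consider
$$\mathcal V=\{h_1h_2=t\varphi\}\subset W\times\mathbb A^1.$$
The fiber over $t=0$ is the union of $C_1=\{h_1=0\}$ and $C_2=\{h_2=0\}$, which meet transversally along $D$. These are the three varieties on the right-hand side of the inequality.

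Since $D\ne\emptyset$, the map $\pi_i$ is nonconstant on some component of $C_1$, and hence on all of them by monodromy. Thus every component of $C_1$ meets $D$. The same holds for $C_2$.

*Specialization.* Under a suitable isomorphism $\overline{\mathbb C(t)}\cong\mathbb C$ over $\mathbf k$, the geometric generic fiber of $\mathcal V$ becomes $\overline V(d,x)$. Suppose that it has a null family of size $e$. We may discard the maps $p_a$ that are not generically finite.

By semistable reduction [16], after a finite base change $B$ extends to a smooth variety projective over a curve, whose fiber over a point above $t=0$ is a reduced simple normal crossing divisor. We may arrange that all the $p_a$ extend to morphisms to $\mathcal V$. Let $s$ be a local parameter on the curve.

The special fiber of $\mathcal V$ is reduced. Hence distinct components of the geometric generic fiber specialize to nonzero cycles with no common component. The cycle $\sum\lambda_ap_{a*}[B]$ therefore has a nonzero specialization. Consequently, for some component $E$ of $\{s=0\}$,
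$$\sum_a\lambda_a\,p_{a*}[E]=\zeta_1+\zeta_2\ne0,$$
where $\zeta_j$ is an $l$-cycle on $C_j$. Let $I_0$ be the set of indices $a$ with $p_a(E)\subseteq D$. For $j=1,2$, let $I_j$ be the set of the other indices with $p_a(E)\subseteq C_j$.

*The limiting relation.* A section $\eta$ of (3) gives a relative form $\omega$ on $\mathcal V$. Near a point of $D$, choose trivializations and local coordinates $h_1,h_2,u_1,\dots,u_{l-1}$ on $W$ in which $\varphi=1$ or $\varphi=u_1$. With $\mathrm du=\mathrm du_1\wedge\dots\wedge\mathrm du_{l-1}$, we have
$$\omega=\psi\,\frac{\mathrm dh_1}{h_1}\wedge\mathrm du=-\psi\,\frac{\mathrm dh_2}{h_2}\wedge\mathrm du$$
for a regular function $\psi$. The restriction $\omega_j$ of $\omega$ to $C_j$ has at most a logarithmic pole along $D$. Up to a fixed sign, $\omega_D=\psi\,\mathrm du|_D$ is the adjoint form on $D$ given by $\eta$.

For $a\in I_0$, write $p_a^*h_1$ as a power of $s$ times a unit at the generic point of $E$, and let $y_a$ be the restriction of this unit to $E$. As a relative form, $\mathrm ds$ vanishes. Restricting the relation $\sum\lambda_ap_a^*\omega=0$ to $E$ therefore gives
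$$\sum_{a\in I_1}\lambda_a\,p_a^*\omega_1+\sum_{a\in I_2}\lambda_a\,p_a^*\omega_2+\sum_{a\in I_0}\lambda_a\,\frac{\mathrm dy_a}{y_a}\wedge p_a^*\omega_D=0.\tag{4}$$

*Case 1: $\zeta_1\ne0$ and $\zeta_2\ne0$.* Take $\eta$ divisible by $h_2$. Then $\omega_2=0$ and $\omega_D=0$, while $\omega_1$ ranges over all adjoint forms of $C_1$. By (4), the maps indexed by $I_1$ form a null family on $C_1$. Likewise, those indexed by $I_2$ form one on $C_2$. Hence $e\ge\nu(d-\chi_i,x)+\nu(d',x)$.

*Case 2: exactly one of $\zeta_1,\zeta_2$ is nonzero.* Define divisors on $E$ by
$$\Gamma_a=-p_a^*D\ \ (a\in I_1),\qquad\Gamma_a=p_a^*D\ \ (a\in I_2),\qquad\Gamma_a=\operatorname{div}y_a\ \ (a\in I_0).$$
For a prime divisor $Q\subset E$, let $n_a(Q)$ be its coefficient in $\Gamma_a$. If $n_a(Q)\ne0$, then $p_a(Q)\subseteq D$. Taking the residue of (4) along $Q$ gives
$$\sum_{a:\,n_a(Q)\ne0}\lambda_an_a(Q)\,(p_a|_Q)^*\omega_D=0.$$

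For $a\in I_0$ we have $p_{a*}\Gamma_a=0$, since this is a cycle of top dimension on $D$ that is rationally equivalent to zero. The projection formula [11] now gives
$$\sum_Q\sum_a\lambda_an_a(Q)\,p_{a*}[Q]=D\cdot\zeta_2-D\cdot\zeta_1.$$
The right-hand side is nonzero, because the components of each $C_j$ are disjoint and all meet $D$. So the inner sum is nonzero for some $Q$. A desingularization of this $Q$ carries a null family on $D$ of size at most $e$. ∎

Each use of Case 2 adds a unit vector to $x$. If the dimension drops to zero, we have constructed a member of $\mathcal B$, and its principal partition gives the bound.

**Lemma 4.8.** *If $x\in\mathcal B$, then $\nu(d,x)\ge\min\{d[S-X]\mid X\in\mathcal D(x),\ X\ne S\}$.*

**Proof.** Here $\overline V(d,x)$ is finite. A null family of size $e$ gives a set of at most $e$ points that impose linearly dependent conditions on the sections of (3). Among systems with finite reduced zero scheme, the existence of such a set is a Zariski closed condition defined over $\mathbf k$. It therefore persists when each $g_i$ is specialized to a product $\ell_{i,1}\cdots\ell_{i,d_i}$ of generic affine-linear factors.

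The solutions of this special system are reduced points of $\mathbb C^n$. There is one for each label $(a_i)\in\prod_i\{1,\dots,d_i\}$, and $\ell_{i,a}$ vanishes at it exactly when $a=a_i$. Let $\Theta$ be a minimal dependent set of these points.

Let $Y_1,\dots,Y_q$ be the minimal nonempty complements of members of $\mathcal D(x)$. They are pairwise disjoint. Suppose, for a contradiction, that $|\Theta|<d[Y_j]$ for all $j$.

Put $\Theta_0=\Theta$. For $j=1,\dots,q$, the projection of $\Theta_{j-1}$ to the coordinates in $Y_j$ is a nonempty proper subset of the corresponding grid. So there are a label $v_j$ in this projection and a label $v_j'$ outside it that differ in a single coordinate $i_j\in Y_j$. Let $\Theta_j$ consist of the points of $\Theta_{j-1}$ that project to $v_j$.

Choose $a^*\in\Theta_q$, and define a box $\prod_iQ_i$ as follows. The set $Q_{i_j}$ consists of the $i_j$th entries of $v_j$ and $v_j'$, and $Q_i=\{a^*_i\}$ for the other $i$. A point of $\Theta$ in this box lies successively in $\Theta_1,\dots,\Theta_q$, so it equals $a^*$.

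Put $c_i=|Q_i|+x_i$. For $X\ne S$,
$$n-\rho(X)=|S-X|+f(S)-f(X)\le|S-X|+x(S-X).$$
Equality holds only if $X\in\mathcal D(x)$, and in that case $S-X$ contains some $i_j$. Thus $c$ satisfies the hypothesis of Lemma 2.2, and
$$\Bigl(\prod_i\prod_{a\notin Q_i}\ell_{i,a}\Bigr)\mathrm dz$$
is a section of (3). It is nonzero at exactly one point of $\Theta$. This is impossible for a minimal dependent set. ∎

**Lemma 4.9.** *For every admissible $x$, we have $\nu(d,x)\ge\gamma_w(S)$, where $w_i=\max\{1,\,d_i+x_i-\widehat f_i\}$.*

**Proof.** We use induction on $d(S)$. Since $x_i\le\widehat f_i$, we have $w_i\le d_i$. If $x\in\mathcal B$, the assertion follows from Lemmas 4.8 and 2.1(iii).

Otherwise, let $X$ be the largest member of $\mathcal D(x)$. Then $X\in\mathcal K(f)$ and $X\ne S$. If $d_i=1$ for all $i\notin X$, then $\gamma_w(S)=1$ and there is nothing to prove.

So choose $i\notin X$ with $d_i\ge2$. The vector $x+\chi_i$ is admissible, and Lemma 4.7 applies. The pair $(d-\chi_i,x+\chi_i)$ has the same vector $w$. For the other two pairs, $w_i$ is replaced by $\max\{1,w_i-1\}$ and by $1$. As a function of $w_i$, the number $\gamma_w(S)$ is a minimum of positive constants and positive multiples of $w_i$. It is therefore nondecreasing and subadditive, and the induction is complete. ∎

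### 4.5. Completion of the Proofs

**Proof of Theorem 4.1.** Put $w=d-\widehat f$. By Theorem 3.1, there is a connected $X\in\mathcal K(f)$ with $\gamma_w(X)=\beta(w)$. Put $p=f(X)$.

Given a decomposition, let $j$ be the least index with $\mathbb C(V_X)\subseteq F_j$. The variety $\overline V_X$ carries a nonzero holomorphic $p$-form with $p\geq1$, so it is not dominated by a projective space. Hence $j\ge1$. By Lemma 4.6, all adjoint forms of $\overline V_X$ have trace zero from $F_j$ to $F_{j-1}$.

Put $e=[F_j:F_{j-1}]$. The $e$ embeddings of $F_j$ into its Galois closure over $F_{j-1}$ give surjective morphisms $p_1,\dots,p_e$ from a smooth projective model of that closure to $\overline V_X$. They satisfy $\sum_ap_a^*\omega=0$ for every adjoint form $\omega$. Cut this model down to dimension $p$ by general very ample divisors. It remains irreducible and the $p_a$ remain surjective, so we obtain a null family with all $\lambda_a=1$.

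Apply Lemma 4.9 to the subsystem $X$ with $x=0$. By Lemma 2.1(ii), it gives $e\ge\gamma_w(X)=\beta(w)$. The last assertion of the theorem follows from $\widehat f_i\le\kappa-1$. ∎

**Proof of Theorem 4.2.** By Theorem 3.1 with constant weights, there is a connected $X\in\mathcal K(f)$ such that $|X-X'|\ge b$ for every member $X'\subsetneq X$ of $\mathcal K(f)$. Given a decomposition defined over $\mathbf K$, choose $j$ and $e$ as above. We show that $d^b$ divides $e$.

Put $\Phi=\mathbf K(V)$. The $e$ conjugate points $p_a$ form a zero-cycle $\zeta$ of degree $e$ on $(\overline V_X)_\Phi$. Any zero-cycle on $(\overline V_X)_\Phi$, viewed as a correspondence, maps holomorphic forms on $\overline V_X$ to forms on $V$. This action depends only on the rational equivalence class [17]. The cycle $\zeta$ kills the adjoint forms.

We describe generators of the Chow group. Let $z$ be the generic point of $\mathbb A^n$ over $\mathbf k$, and let $\mathcal T_z$ be the vector space over $\mathbf k(z)$ of systems that vanish at $z$. Its function field is $\Phi$. Let $\mathcal V\subset\mathcal T_z\times M_X$ be defined by the equations in $X$. The generic fiber of $\mathcal V\to\mathcal T_z$ is $(\overline V_X)_\Phi$.

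Stratify $M_X$, over $\mathbf k(z)$, according to the set $X'=\{i\in X\mid\pi_i(y)=\pi_i(z)\}$ attached to a point $y$. Over each stratum, $\mathcal V$ is a vector bundle cut out by $|X-X'|$ independent linear conditions. For a subvariety $R$ of the stratum, intersect $\mathcal T_z\times\overline R$ with the divisors $\{g_i=0\}$, $i\in X-X'$. The resulting class is supported on $\mathcal V$, and over the stratum it restricts to the bundle over $R$. By localization and homotopy invariance [11], these classes generate the Chow group of $\mathcal V$.

Hence the Chow group of zero-cycles on $(\overline V_X)_\Phi$ is generated by their restrictions $\zeta_R$ with $\dim R=|X-X'|$. We have
$$\deg\zeta_R=d^{|X-X'|}\Bigl(\overline R\cdot\prod_{i\in X-X'}L_i\Bigr).\tag{5}$$

For $X'=X$, the stratum is a single point, the image of $z$. The corresponding generator acts by pull-back along $V\to V_X$, which is injective. For $X'\ne X$, choose $i\in X-X'$. Then $\zeta_R$ is the intersection of $\overline V_X$ with a one-cycle on $(W_i)_\Phi$. Its action factors through the Gysin map, so by (2) it kills the adjoint forms. It follows that $\zeta$ is an integer combination of the $\zeta_R$ with $X'\ne X$.

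Suppose that such a $\zeta_R$ has nonzero degree. By (5), for every $Y\subseteq X-X'$, the image of $\overline R$ under $(\pi_i)_{i\in Y}$ has dimension at least $|Y|$. On $\overline R$ the maps $\pi_i$ $(i\in X')$ take the generic values $\pi_i(z)$, so this dimension is at most $\rho(X'\cup Y)-\rho(X')$. Thus $f(X'\cup Y)\ge f(X')$ for all such $Y$. By Lemma 2.1(ii), $X'\in\mathcal K(f)$, and so $|X-X'|\ge b$. By (5), $d^b$ divides $e$. ∎

### 4.6. Discussion

The gap in Theorem 4.1 cannot be removed. For a generic plane curve of degree $d\ge4$ we have $b=1$ and $\widehat f_i=1$, and projection from a point of the curve attains the lower bound $d-1$. This projection is not defined over $\mathbf K$, in agreement with Theorem 4.2.

For a cubic graph of girth $b$ as in Example 3.3, with generic equations of degree $d\ge5$, we obtain
$$(d-2)^b\le\tau(V)\le d^b,\qquad\tau_{\mathbf K}(V)=d^b.$$
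For $d$ large relative to $b$, the girth can thus be read off from the function field. The principal structure in this example is completely decomposed. The obstruction is carried by the principal semilattice, and it is lost on passing to the lattice that the semilattice generates.

If all $U_i$ equal $U$, then $\mathcal K(f)=\{\emptyset,S\}$, and Theorem 4.1 gives $\prod_i(d_i-r)\le\tau(V)\le\prod_id_i$. Since the width is at most the total degree of the tower, this agrees with the asymptotic value of the degree of irrationality found in [3].

If $f\ge0$ but (A) fails, there is a largest set $X_0$ with $f(X_0)=0$, which is a square subsystem. If $X_0\neq S$, substituting one of its solutions leaves a generic system that satisfies (A). The theorems then apply to each component of $V$, provided the remaining system meets the degree hypothesis.

## 5. Conclusion

The principal semilattice describes the block-triangular forms that can be reached by selecting design variables. For generic polynomial systems that satisfy (A) and $d_i\ge\widehat f_i+3$, it also governs decompositions by arbitrary rational functions. The most that such functions can gain is to lower each $d_i$ by $\widehat f_i$ in the Bézout numbers of the blocks. For equal degrees, functions that are rational in the coefficients gain nothing.

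The theorems require every intermediate quantity to be a rational function on the solution set. Whether a similar bound holds when auxiliary algebraic functions may be adjoined, as in solution by radicals, is not settled here.
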